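# ON THE BOUNDEDNESS OF WEIGHTED LEAST-SQUARES SOLUTIONS: A SHORT PROOF OF A THEOREM OF FORSGREN AND SPORRE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren and Sporre bounded the multiplier of a nonsingular Karush–Kuhn–Tucker system of least-squares type, uniformly as the leading block ranges over the nonnegative combinations of finitely many fixed symmetric positive semidefinite matrices. A short, self-contained proof of their theorem is given, with the same constants. The idea is to freeze the residual, which makes the system linear in the weights, and then to remove the weights one at a time. No determinant expansions, inverse weight matrices, or regularization are needed. An example with two matrices of rank two shows that the uniform bound is not always sharp, which answers a question of Forsgren and Sporre.

**Key words.** weighted least-squares problem, KKT system, oblique projection, interior method

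**AMS subject classifications.** 65F20, 65F35, 65K05

## 1. Introduction.

This note concerns the Karush–Kuhn–Tucker (KKT) system

$$
\begin{pmatrix} M & A^T\\ A & 0\end{pmatrix}\begin{pmatrix} r\\ \pi\end{pmatrix}=\begin{pmatrix} g\\ 0\end{pmatrix}, \tag{1.1}
$$

in which $A\in\mathbb R^{m\times n}$ has rank $m$ and $M$ is symmetric positive semidefinite. When $M$ is nonsingular, $\pi$ minimizes $\|M^{-1/2}(A^T\pi-g)\|_2$, and $r$ is the weighted residual. The question is how large $\pi$ can become when $A$ and $g$ are fixed and $M$ ranges over the matrices

$$
M(\alpha)=\sum_{i=1}^t\alpha_iM_i,\qquad \alpha\ge0, \tag{1.2}
$$

for given symmetric positive semidefinite $M_1,\dots,M_t$.

For positive diagonal weights, boundedness was found independently by Dikin [2], Stewart [9], Todd [11], and Ben-Tal and Teboulle [1]. Forsgren [3] treated diagonally dominant weights. The result for (1.2), with explicit bounds, is the main theorem of Forsgren and Sporre [4, Theorem 5.1].

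Their proof, the only one of the full statement known to us, has three stages. First, a projection weighted by $M(\alpha)$ is expanded by an extension [3] of Dikin's formula, which rests on the Cauchy–Binet formula and Cramer's rule. Second, a comparison of singular values transfers the resulting bound to the complementary projection with the inverse weight. Third, since $M(\alpha)$ may be singular, the comparison is applied to $M(\alpha)+\epsilon I$ and a limit is taken.

We work instead with the single vector equation $g=Mr+A^T\pi$. For fixed $r$, the vector $Mr$ is linear in the weights, and it can be bounded by removing one weight at a time. This replaces the first stage and already proves boundedness. An inequality between two vectors replaces the second stage and gives the constants of [4]. The third stage disappears, since $M$ is never inverted. No cited result is used in the proofs.

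Both tools have classical origins. The removal step is the one familiar from Carathéodory's theorem and from the construction of basic solutions in linear programming. For diagonal weights, related arguments with sign patterns and polyhedra are due to Stewart [9], O'Leary [6], Todd [11], Hanke and Neumann [5], and Todd, Tunçel, and Ye [12]; see also Peña, Vera, and Zuluaga [7]. The two-vector inequality comes from a known proof that $\|I-P\|_2=\|P\|_2$ for a nontrivial projection $P$; see the survey by Szyld [10] and, for the device used here, Stern [8, proof of Theorem 4.1]. From [4] we keep the factorization of $M(\alpha)$ and the semicontinuity argument showing that a best factor exists. Our contribution is to apply these tools directly to (1.1), with the residual frozen and the weights as variables.

Section 2 contains the two-vector inequality, and section 3 the removal argument. They are combined in section 4 to prove the theorem. Section 5, which is not needed for the proof, answers the sharpness question raised in [4, sections 3 and 6].

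**1.1. Motivation.** At a strictly feasible iterate, a primal-dual interior method for convex quadratic programming solves (1.1) with $M=H+D$. The Hessian $H$ is fixed and positive semidefinite, whereas the entries of the positive diagonal matrix $D$ may tend to zero or to infinity. One therefore wants a bound that does not depend on $D$; see [4, section 1.1]. Such a bound is recovered in Corollary 4.2.

**1.2. Notation.** Throughout, $0<m<n$. (If $m=n$, then $\pi=A^{-T}g$ does not depend on $M$.) We put $k=n-m$ and fix an $n\times k$ matrix $Z$ with $AZ=0$ and $Z^TZ=I$. The smallest singular value of $A$ is $\sigma_m(A)$, so that $\sigma_m(A)\|\pi\|_2\le\|A^T\pi\|_2$.

For an $n\times k$ matrix $V$ such that $Z^TV$ is nonsingular, let

$$
\gamma(V)=\|V(Z^TV)^{-1}\|_2=\|(Z^TV)^{-T}V^T\|_2 .
$$

For a matrix $U$ with columns $u_1,\dots,u_p\in\mathbb R^n$, let $U_J$ consist of the columns indexed by $J$. As in [4], $\mathcal J(Z^TU)$ is the family of $k$-element sets $J$ for which $Z^TU_J$ is nonsingular. When $Z^TU$ has full row rank, this family is nonempty, and we put

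$$
\kappa(U)=\max_{J\in\mathcal J(Z^TU)}\gamma(U_J).
$$

## 2. Background.

The constant $\gamma(V)$ satisfies

$$
\gamma(V)\ge1\qquad\text{and}\qquad \|v\|_2\le\gamma(V)\,\|Z^Tv\|_2\quad\text{for all } v\in\operatorname{range}(V). \tag{2.1}
$$

The first inequality holds because $Z^TV(Z^TV)^{-1}=I$ and $\|Z^T\|_2=1$. The second holds because $v=Vy$ implies $y=(Z^TV)^{-1}Z^Tv$.

The following lemma converts an estimate of this kind into a bound on the other component of a sum $v+w$. Its proof, as in [8], exchanges the lengths of the two components.

**Lemma 2.1.** *Let $\beta\ge1$, and let $v,w\in\mathbb R^n$ satisfy $\|v\|_2\le\beta\|Z^Tv\|_2$ and $Z^Tw=0$. Then $\|w\|_2\le\beta\|v+w\|_2$.*

*Proof.* This is clear if $v=0$ or $w=0$. Otherwise, let $\rho=\|w\|_2/\|v\|_2$. The vectors $\rho v+\rho^{-1}w$ and $v+w$ both have squared norm $\|v\|_2^2+2v^Tw+\|w\|_2^2$. Hence

$$
\|w\|_2=\rho\|v\|_2\le\beta\|Z^T(\rho v+\rho^{-1}w)\|_2\le\beta\|v+w\|_2. \qquad ∎
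$$

## 3. Nonnegative combinations of rank-one matrices.

The next lemma verifies the hypothesis of Lemma 2.1 for $v=Mr$, where $M=\sum_jd_ju_ju_j^T$, with a constant that does not depend on the weights $d_j\ge0$.

**Lemma 3.1.** *Let $U$ be an $n\times p$ matrix such that $Z^TU$ has full row rank, and let $r\in\operatorname{range}(Z)$. For $d\in\mathbb R^p$, define*

$$
v(d)=U\operatorname{diag}(d)U^Tr=\sum_{j=1}^p d_j\,(u_j^Tr)\,u_j .
$$

*Then $\|v(d)\|_2\le\kappa(U)\,\|Z^Tv(d)\|_2$ for every $d\ge0$.*

*Proof.* We use induction on the size of $S(d)=\{j: d_j\,(u_j^Tr)\ne0\}$.

Suppose that the vectors $Z^Tu_j$, $j\in S(d)$, are linearly independent, which includes the case $S(d)=\emptyset$. Then $S(d)$ extends to a set $J\in\mathcal J(Z^TU)$. Since $v(d)\in\operatorname{range}(U_J)$, the claim follows from (2.1).

Otherwise, since $u_j^Tr\neq0$ on $S(d)$, there is a vector $h\ne0$, vanishing outside $S(d)$, with $Z^Tv(h)=0$. Choose its sign so that $v(d)^Tv(h)\ge0$. Because $r\in\operatorname{range}(Z)$,

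$$
0=r^Tv(h)=\sum_{j\in S(d)}h_j\,(u_j^Tr)^2,
$$

so $h$ has a negative component. Hence there is a largest $\tau>0$ for which $d'=d+\tau h\ge0$, and $S(d')$ is a proper subset of $S(d)$. As $v(d')=v(d)+\tau v(h)$, the choice of sign and the induction hypothesis give

$$
\|v(d)\|_2\le\|v(d')\|_2\le\kappa(U)\|Z^Tv(d')\|_2=\kappa(U)\|Z^Tv(d)\|_2. \qquad ∎
$$

## 4. Boundedness of the solution.

For the matrices of (1.2), let

$$
\mathcal U=\left\{\begin{pmatrix}U_1&\cdots&U_t\end{pmatrix}:\ U_i\in\mathbb R^{n\times\operatorname{rank}(M_i)},\ U_iU_i^T=M_i,\ i=1,\dots,t\right\}.
$$

This set is nonempty by the spectral theorem. It is compact, since it is closed and its members satisfy $\|U\|_F^2=\sum_i\operatorname{trace}(M_i)$.

Call $\alpha$ *admissible* if $\alpha\ge0$ and $Z^TM(\alpha)Z$ is positive definite. The matrix $M(\alpha)$ itself may be singular. We assume that an admissible $\alpha$ exists, since otherwise there is nothing to bound.

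**Theorem 4.1** (Forsgren and Sporre [4, Theorem 5.1]). *Let $A$ and $Z$ be as in section 1, let $g\in\mathbb R^n$, and let $M(\alpha)$ be given by (1.2), with each $M_i$ symmetric positive semidefinite. For each admissible $\alpha$, the system (1.1) with $M=M(\alpha)$ has a unique solution $(r(\alpha),\pi(\alpha))$, and*

$$
\|\pi(\alpha)\|_2\le\frac{1}{\sigma_m(A)}\,\|(Z^TM(\alpha)Z)^{-1}Z^TM(\alpha)\|_2\,\|g\|_2. \tag{4.1}
$$

*Moreover,*

$$
\sup_{\alpha\text{ admissible}}\|\pi(\alpha)\|_2\le\frac{1}{\sigma_m(A)}\,\min_{U\in\mathcal U}\ \max_{J\in\mathcal J(Z^TU)}\|(Z^TU_J)^{-T}U_J^T\|_2\,\|g\|_2, \tag{4.2}
$$

*where the minimum is attained. In particular, $\pi(\alpha)$ is bounded in every norm as $\alpha$ ranges over the admissible vectors.*

*Proof.* Fix an admissible $\alpha$ and write $M=M(\alpha)$. The system says that $r=Zy$ for some $y$ and that $A^T\pi=g-MZy$. Since $\operatorname{range}(A^T)$ is the null space of $Z^T$, the latter equation is solvable for $\pi$ exactly when $Z^TMZy=Z^Tg$. This determines $y$, and hence $r$ and $\pi$.

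Put $v=Mr$ and $w=A^T\pi$, so that $v+w=g$ and $Z^Tw=0$. By Lemma 2.1,

$$
\sigma_m(A)\|\pi\|_2\le\|w\|_2\le\beta\|g\|_2\qquad\text{whenever }\beta\ge1\text{ and }\|v\|_2\le\beta\|Z^Tv\|_2 .
$$

Since $v\in\operatorname{range}(MZ)$, (2.1) allows $\beta=\gamma(MZ)$. This is (4.1).

Next, let $U\in\mathcal U$. Then $M=U\operatorname{diag}(d)U^T$, where $d\ge0$ repeats $\alpha_i$ once for each column of $U_i$. The matrix $Z^TU$ has full row rank because $Z^TMZ$ is nonsingular. Thus Lemma 3.1 allows $\beta=\kappa(U)$, which is at least one by (2.1). This is (4.2) with an infimum in place of the minimum.

Finally, by compactness, some minimizing sequence $U^{(l)}$ for $\kappa$ converges to a matrix $U\in\mathcal U$. If $J\in\mathcal J(Z^TU)$, then $J\in\mathcal J(Z^TU^{(l)})$ for all large $l$, so $\gamma(U_J)=\lim_l\gamma(U^{(l)}_J)\le\lim_l\kappa(U^{(l)})$. Hence $U$ attains the infimum. ∎

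In [4, Theorem 5.1], the submatrices of $Z^TU$ are described as $m\times m$. Since $Z^TU$ has $n-m$ rows, the intended order is $n-m$, as above.

The application to interior methods [4, Corollary 5.2] follows at once.

**Corollary 4.2.** *Let $H=LL^T$, where $L$ has $n$ rows and full column rank. For every positive definite diagonal $n\times n$ matrix $D$,*

$$
\|(A(H+D)^{-1}A^T)^{-1}A(H+D)^{-1}\|_2\le\frac{\kappa\big((I\ \ L)\big)}{\sigma_m(A)}.
$$

*Proof.* The matrix on the left maps $g$ to the vector $\pi$ of (1.1) with $M=H+D$. Apply Theorem 4.1 to the matrices $e_1e_1^T,\dots,e_ne_n^T,H$, where $e_j$ is the $j$th unit vector, and note that $(I\ \ L)\in\mathcal U$. ∎

## 5. Sharpness of the bound.

Forsgren and Sporre ask whether their uniform bounds are sharp when the matrices $M_i$ need not have rank one. The following example shows that (4.2) can be strict for every $g\neq0$. The rows of $A$ are orthonormal, so the factor $1/\sigma_m(A)$ plays no part in the gap.

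**Proposition 5.1.** *Let $n=4$ and $m=t=2$. With blocks of order two, let*

$$
A=\begin{pmatrix}0&I\end{pmatrix},\quad Z=\begin{pmatrix}I\\0\end{pmatrix},\quad V_1=\begin{pmatrix}I\\I\end{pmatrix},\quad V_2=\begin{pmatrix}I\\R\end{pmatrix},\quad\text{where } R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
$$

*and let $M_i=V_iV_i^T$. Then*

$$
\sup_{\alpha\text{ admissible}}\|(Z^TM(\alpha)Z)^{-1}Z^TM(\alpha)\|_2=\sqrt2,\qquad\text{whereas}\qquad\min_{U\in\mathcal U}\kappa(U)=\sqrt3 .
$$

*Proof.* We have $M_iZ=V_i$ and $Z^TM_iZ=I$. Hence $M(\alpha)Z(Z^TM(\alpha)Z)^{-1}$ ranges over the convex combinations of $V_1$ and $V_2$. Both have norm $\sqrt2$, which proves the first equality.

Let $U\in\mathcal U$ and put $Q_i=Z^TU_i$. Then $Q_iQ_i^T=I$ and $U_iQ_i^T=M_iZ=V_i$, so $Q_i$ is orthogonal and $U_i=V_iQ_i$. Let $q_2$ be a column of $Q_2$. The columns of $Q_1$ and their negatives divide the unit circle into quarters. Therefore one of these four vectors, $q_1$, satisfies

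$$
q_2=cq_1+sRq_1,\qquad c\ge0,\quad s>0,\quad c^2+s^2=1.
$$

As $q_1$ and $q_2$ are linearly independent, $v=V_1q_1-V_2q_2$ lies in $\operatorname{range}(U_J)$ for some $J\in\mathcal J(Z^TU)$. Using $s\ge1-c$, we obtain

$$
\|Z^Tv\|_2^2=2-2c>0,\qquad \|v\|_2^2=(2-2c)+(2+2s)\ge6-4c\ge3\|Z^Tv\|_2^2 .
$$

By (2.1), $\kappa(U)\ge\sqrt3$.

For $U=(V_1\ \ V_2)$, every nonsingular $Z^TU_J$ is a permutation matrix. Thus $U_J(Z^TU_J)^{-1}$ has upper block $I$ and a lower block $X$ whose two columns have unit length. Its squared norm is $1+\|X\|_2^2\le3$, which proves the second equality. ∎

In this example, (4.1) gives $\|\pi(\alpha)\|_2\le\sqrt2\,\|g\|_2$ for all admissible $\alpha$, while the right-hand side of (4.2) is $\sqrt3\,\|g\|_2$. Taking $Z^T$ as the constraint matrix and $W_i=M_i$ shows that inequality (3.2) of [4] can also be strict in the Euclidean norm.

## 6. Summary.

The theorem of Forsgren and Sporre, including singular leading blocks and both explicit bounds, follows from two elementary lemmas about the splitting $g=Mr+A^T\pi$. One bounds $Mr$ by removing weights while $r$ is held fixed. The other passes the same constant to $A^T\pi$. The coefficients of Dikin's formula and the singular value identities of [4, Proposition 4.1] are neither needed nor recovered.

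Proposition 5.1 shows that the uniform constant need not be the best one when matrices of rank two are allowed. We have not determined how large the gap can be in higher dimensions.
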